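\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\OPT}{\mathit{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Analysis of Double Greedy over Integer and Product Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Double Greedy is a standard method for maximizing nonnegative submodular set functions.
Gottschalk and Peis extended it to submodular functions $f:\{0,\ldots,C\}^n\rightarrow\R_+$
and proved that their deterministic algorithm is a $\frac13$-approximation, even without diminishing returns.
We give a simpler proof of this theorem. Earlier analyses distinguish whether the entry chosen by the
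algorithm lies above or below the optimal entry. We pass from one entry to the other through an end of the
range instead. The analysis then consists of two applications of submodularity.

Since the two entries are never compared, the same proof yields a $\frac13$-approximation on every product
of finite lattices, distributive or not.
\end{abstract}

\section{Introduction}
A function $f$ on the subsets of a finite set is submodular when any two subsets $U$ and $W$ satisfy
$f(U)+f(W)\ge f(U\cap W)+f(U\cup W)$. Cut functions of graphs have this property, so maximizing a nonnegative
submodular function is NP-hard. The Double Greedy algorithm of Buchbinder, Feldman, Naor and Schwartz
\cite{BFNS} approximates the maximum by growing one set and shrinking another until the two meet.

The defining inequality makes sense on any lattice, where it reads
\begin{equation}\label{eq:submodular}
f(x)+f(y)\ge f(x\land y)+f(x\lor y)\quad\text{for all }x,y.
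\end{equation}
Our main domain is the bounded integer lattice $[C]^n$, where $[C]=\{0,\ldots,C\}$ with $C\ge1$, and where
$\land$ and $\lor$ take minima and maxima entry by entry. Following Gottschalk and Peis \cite{GP}, we call the
task of maximizing a submodular function $f:[C]^n\rightarrow\R_+$
\textsc{submodular maximization on a bounded integer lattice (SMBIL)}.

Inequality \eqref{eq:submodular} does not restrict the behavior of $f$ along a single component. In
particular, $f$ need not have diminishing returns (DR). The main theorem of \cite{GP} states that a natural
version of Double Greedy is nevertheless a $\frac13$-approximation for SMBIL.

\subsection{Our results}
\emph{A short proof for the integer lattice.}
We prove the theorem of Gottschalk and Peis \cite[Theorem~2]{GP} for the same algorithm, with the same
guarantee and running time. The crux is to bound the loss when one entry of an optimal solution is replaced by
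the entry $c$ that the algorithm picks. If $c$ is the best entry for the algorithm's lower vector, we first
raise the entry all the way to $C$ and then lower it to $c$. The first move costs at most what the upper
vector could have gained. The second move costs nothing. It also covers the update of the upper vector, so
no separate monotonicity lemma is needed.

\emph{Products of lattices.}
The proof uses a least and a greatest value in each component, but no total order. It therefore applies
without change to products of arbitrary finite lattices. This gives a polynomial $\frac13$-approximation,
without any DR assumption, on the ideals of a poset whose connected components have bounded width.

\subsection{Related Work}
For set functions, Feige, Mirrokni and Vondr\'ak \cite{FMV} gave constant-factor algorithms and showed that
any constant ratio above $\frac12$ needs exponentially many oracle calls. Buchbinder et al.\ \cite{BFNS}
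obtained $\frac13$ with the deterministic Double Greedy and $\frac12$ with a randomized version. Their
analysis turns an optimal solution into the output one entry at a time and charges the losses to the gains of
the two greedy solutions. We use this scheme too, as do the analyses discussed next.

Gottschalk and Peis \cite{GP} carried the deterministic algorithm over to SMBIL and showed that $\frac13$ is
tight for it. Their proof cuts each iteration into two steps. A first lemma shows that neither greedy vector
loses value. A second lemma bounds the loss of the optimal solution. It distinguishes the position of the
optimal entry as well as the two steps, and settles the main case by contradiction. Bian, Mirzasoleiman,
Buhmann and Krause \cite{BMBK} follow the same plan for boxes in $\R^n$. On such boxes, Niazadeh, Roughgarden
and Wang \cite{NRW} reached $\frac12$ with a different, randomized algorithm. They treat an iteration as one
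step, but also bound the loss by cases; we return to their bound in Section~\ref{sec:comparison}.

Two ingredients of our argument have precedents. For the upper greedy vector, our inequality \eqref{eq:down}
is the computation behind \cite[Lemma~3]{GP}. Moreover, an intermediate vector with one entry reset to $0$
appears in the analysis of greedy algorithms for $k$-submodular functions, see Ward and \v{Z}ivn\'y \cite{WZ}
and Iwata, Tanigawa and Yoshida \cite{ITY}. Our contribution is the observation that a detour through the
appropriate end of the range lets \eqref{eq:down} serve the optimal solution as well, which removes the case
analysis.

On products of general finite lattices, Krokhin and Larose \cite{KL} studied submodular minimization. For
maximization, Nakashima and Maehara \cite{NM} obtained a $\frac13$-approximation on modular lattices under a
DR-type assumption. We are not aware of an earlier constant-factor guarantee on products of arbitrary finite
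lattices that assumes only nonnegativity and \eqref{eq:submodular}.

Section~\ref{sec:preliminaries} fixes the notation. Section~\ref{sec:SMBIL} contains the algorithm and the
complete proof, and Section~\ref{sec:products} treats products of lattices.

\section{Preliminaries}\label{sec:preliminaries}
The function $f$ is accessed through a value oracle, and $\OPT$ denotes a maximizer of $f$. When a component
$k$ is fixed, we write $(x|t)$ for the vector obtained from $x$ by replacing $x_k$ with $t$.

For vectors $x\le z$ and entries $s\le t$, the vectors $(x|t)$ and $(z|s)$ have meet $(x|s)$ and join $(z|t)$.
Hence \eqref{eq:submodular} gives the familiar inequality
\begin{equation}\label{eq:differences}
f(x|t)-f(x|s)\ \ge\ f(z|t)-f(z|s).
\end{equation}
This is the only consequence of submodularity that we need.

\section{Approximating SMBIL}\label{sec:SMBIL}
Algorithm~\ref{alg:greedy} keeps a lower vector $a$ and an upper vector $b$. For each component in turn, both
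vectors propose their best entry, and the proposal with the larger gain is written into both. This is the
algorithm of \cite{GP}, except that we allow any choice among several best entries. Their rule, the largest
such entry for $a$ and the smallest for $b$, is a special case.

\begin{algorithm}[htb]
\caption{Generalized Double Greedy \cite{GP}}\label{alg:greedy}
\DontPrintSemicolon
\textbf{Input:} An oracle for a submodular function $f:[C]^n\rightarrow\R_+$\;
\textbf{Output:} A vector in $[C]^n$\;
$a=(0,\ldots,0)$, $b=(C,\ldots,C)$\;
\For{$k=1$ \KwTo $n$}{
  $\delta_a=\max_{t\in[C]}f(a|t)-f(a)$\;
  $\delta_b=\max_{t\in[C]}f(b|t)-f(b)$\;
  \eIf{$\delta_a\ge\delta_b$}{choose $c\in[C]$ maximizing $f(a|c)$\;}{choose $c\in[C]$ maximizing $f(b|c)$\;}
  $a=(a|c)$, $b=(b|c)$\;
}
\Return{$a$}\;
\end{algorithm}

\begin{theorem}[Gottschalk and Peis]\label{thm:main}
For every submodular $f:[C]^n\rightarrow\R_+$, the output $x$ of Algorithm~\ref{alg:greedy} satisfies
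$f(x)\ge\frac13f(\OPT)$. If an oracle call takes time $T$, the algorithm runs in time $\mathcal{O}(CnT)$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We need one lemma. Note that $a_k=0$ and $b_k=C$ when iteration $k$ begins.

\begin{lemma}\label{lem:step}
Let $a$ and $b$ be the vectors at the beginning of iteration $k$, and let $c$ be the entry chosen in this
iteration. Then every vector $y$ with $a\le y\le b$ satisfies
\[
f(a|c)+f(y|c)+f(b|c)\ \ge\ f(a)+f(y)+f(b).
\]
\end{lemma}

\begin{proof}
Reversing the order of the lattice preserves \eqref{eq:submodular} and exchanges the roles of $a$ and $b$.
So we may assume that $\delta_a\ge\delta_b$ and that $c$ maximizes $f(a|c)$. We raise $y_k$ to $C$ and then
lower it to $c$. Applying \eqref{eq:differences} first to $y\le b$ and then to $a\le y$, we get
\begin{align}
f(y|C)-f(y)\ &\ge\ f(b)-f(b|y_k)\ \ge\ -\delta_b,\label{eq:up}\\
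f(y|c)-f(y|C)\ &\ge\ f(a|c)-f(a|C)\ \ge\ 0.\label{eq:down}
\end{align}
Thus $f(y|c)\ge f(y)-\delta_b$. For $y=b$, inequality \eqref{eq:down} reads $f(b|c)\ge f(b)$. Finally,
$f(a|c)=f(a)+\delta_a$. Since $\delta_a\ge\delta_b$, adding these three relations proves the claim.
\end{proof}

Now run the algorithm with a third vector $y$, which starts at $\OPT$ and is replaced by $(y|c)$ in each
iteration. All three vectors receive the same entry, so $a\le y\le b$ holds throughout and all three end at
$x$. By Lemma~\ref{lem:step}, the sum of their values never decreases. Therefore
\[
3f(x)\ \ge\ f(0,\ldots,0)+f(\OPT)+f(C,\ldots,C)\ \ge\ f(\OPT).
\]
Each of the $n$ iterations needs $2(C+1)$ oracle calls and $\mathcal{O}(C)$ further operations. This proves
Theorem~\ref{thm:main}.\qed

\subsection{Comparison with the direct route}\label{sec:comparison}
The earlier analyses move $y_k$ straight to $c$. Inequality \eqref{eq:differences} then compares $y$ with $a$
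if $y_k\ge c$, and with $b$ if $y_k\le c$. In the form given in \cite{NRW}, the outcome is
\begin{equation}\label{eq:direct}
f(y)-f(y|c)\ \le\ \max\{f(a|y_k)-f(a|c),\ f(b|y_k)-f(b|c)\}.
\end{equation}
Theorem~\ref{thm:main} can be derived from \eqref{eq:direct} as well. This takes the two cases above, a
further application of submodularity to show $f(b|c)\ge f(b)$, and an estimate for each term of the maximum.

The two routes are not rearrangements of one another. We will see in the next section that
\eqref{eq:direct} can fail when $y_k$ and $c$ are incomparable, whereas \eqref{eq:up} and \eqref{eq:down}
remain true.

\section{Submodularity on Products of Lattices}\label{sec:products}
Let $L_1,\ldots,L_n$ be finite lattices, and let $L=L_1\times\cdots\times L_n$ be ordered componentwise. To
run Algorithm~\ref{alg:greedy} on $L$, we start with the least element of $L$ as $a$ and the greatest as $b$,
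and let $t$ and $c$ range over $L_k$ in iteration $k$.

\begin{theorem}\label{thm:products}
For every submodular $f:L\rightarrow\R_+$, Algorithm~\ref{alg:greedy} finds a vector of value at least
$\frac13f(\OPT)$ with at most $2\sum_{k=1}^n|L_k|$ oracle calls.
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:differences} is valid in $L$, and reversing the order of $L$ again gives a
product of lattices. In Section~\ref{sec:proof}, read $0$ and $C$ as the least and greatest elements of the
respective factor. Inequalities \eqref{eq:up} and \eqref{eq:down} use \eqref{eq:differences} only for the
entries $y_k\le C$ and $c\le C$, so the proof applies word for word.
\end{proof}

To see that \eqref{eq:direct} fails in this setting, let $f$ be the cut function of the path on the vertices
$1,2,3,4$, in this order. Let $L_1$ consist of the subsets of $\{2,3\}$ and $L_2$ of the subsets of
$\{1,4\}$. In the first iteration, $\delta_a=\delta_b=2$, and the algorithm may choose $c=\{3\}$. For the
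maximum cut $y=\{2,4\}$, all four function values on the right-hand side of \eqref{eq:direct} equal $2$, so
that side is $0$. The left-hand side is $f(\{2,4\})-f(\{3,4\})=2$, which is exactly our bound $\delta_b$.

Gottschalk and Peis ask whether their approach extends to the distributive lattice $\cD(P)$ of ideals
(downward closed subsets) of a finite poset $P$, for functions without the DR property
\cite[Section~4.2]{GP}. Theorem~\ref{thm:products} gives a partial answer. The \emph{width} of a poset is the
size of a largest antichain, and its \emph{connected components} are those of its comparability graph.

\begin{corollary}
For every fixed $w$, there is a deterministic polynomial-time $\frac13$-approximation for maximizing a
submodular function $f:\cD(P)\rightarrow\R_+$, provided that each connected component of $P$ has width at
most $w$.
\end{corollary}

\begin{proof}
If $P_1,\ldots,P_n$ are the connected components, then $\cD(P)$ is isomorphic to
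$\cD(P_1)\times\cdots\times\cD(P_n)$. An ideal of $P_k$ is determined by its maximal elements, and there are
at most $w$ of these. Hence $P_k$ has at most $(|P_k|+1)^w$ ideals, and they can be listed in polynomial
time. Now apply Theorem~\ref{thm:products}.
\end{proof}

For $w=1$, the poset consists of disjoint chains and we are back at SMBIL.

\begin{thebibliography}{9}

\bibitem{BMBK}
A.~A. Bian, B.~Mirzasoleiman, J.~M. Buhmann, and A.~Krause.
\newblock Guaranteed non-convex optimization: Submodular maximization over continuous domains.
\newblock In \emph{AISTATS}, pages 111--120, 2017. arXiv:1606.05615.

\bibitem{BFNS}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
\newblock A tight linear time (1/2)-approximation for unconstrained submodular maximization.
\newblock \emph{SIAM Journal on Computing}, 44(5):1384--1402, 2015.

\bibitem{FMV}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak.
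\newblock Maximizing non-monotone submodular functions.
\newblock \emph{SIAM Journal on Computing}, 40(4):1133--1153, 2011.

\bibitem{GP}
C.~Gottschalk and B.~Peis.
\newblock Submodular function maximization over distributive and integer lattices.
\newblock arXiv:1505.05423. Preliminary version in \emph{WAOA}, 2015.

\bibitem{ITY}
S.~Iwata, S.~Tanigawa, and Y.~Yoshida.
\newblock Improved approximation algorithms for $k$-submodular function maximization.
\newblock In \emph{SODA}, 2016. arXiv:1502.07406.

\bibitem{KL}
A.~Krokhin and B.~Larose.
\newblock Maximizing supermodular functions on product lattices, with application to maximum constraint
satisfaction.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 22(1):312--328, 2008.

\bibitem{NM}
S.~Nakashima and T.~Maehara.
\newblock Subspace selection via DR-submodular maximization on lattices.
\newblock arXiv:1805.07455, 2018.

\bibitem{NRW}
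R.~Niazadeh, T.~Roughgarden, and J.~R. Wang.
\newblock Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization.
\newblock In \emph{NeurIPS}, 2018. arXiv:1805.09480.

\bibitem{WZ}
J.~Ward and S.~\v{Z}ivn\'y.
\newblock Maximizing $k$-submodular functions and beyond.
\newblock \emph{ACM Transactions on Algorithms}, 12(4), 2016.

\end{thebibliography}

\end{document}
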